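# Sharp Measurement Thresholds for MultiPass Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many Gaussian measurements the MultiPass Lasso (MPL) of Jin and Rao needs in order to recover the support of a sparse signal in $L$ passes. For every signal in $\mathbb R^m$ with at most $m/2$ nonzero entries, every positive noise level and every $L=o(\sqrt{\log m})$, the threshold is $2K_L\log m$, where $K_L$ is an explicit function of the nonzero magnitudes and the noise variance. One tuning rule, which uses no knowledge of the signal or the noise, attains the threshold for all these $L$. Below it, MPL fails even if its regularization parameters are designed with the signal known. We also show that a pruning stage reduces $\log m$ to $\log(m/k)$, where $k$ is the sparsity, in the term caused by interference between entries.**

***Index Terms*—Support recovery, MultiPass Lasso, sharp threshold, dynamic range, group detection**

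## I. Introduction

Suppose that a sparse vector $\mathbf x\in\mathbb R^m$ is observed through
$$\mathbf Y=A\mathbf x+\mathbf N,$$
where $A\in\mathbb R^{n\times m}$ has i.i.d. $\mathcal N(0,1)$ entries and $\mathbf N\sim\mathcal N(\mathbf 0,\sigma^2I)$ is independent of $A$, with $\sigma>0$. We wish to find $\mathcal S=\operatorname{supp}(\mathbf x)$. Throughout, $k=|\mathcal S|$ satisfies $1\le k\le m/2$ and $k<n$.

Known guarantees fall into two groups. The first concerns joint recovery. At high signal-to-noise ratio (SNR), Lasso has the threshold $2k\log(m-k)$ [2], and noiseless Basis Pursuit has the threshold $(2+o(1))k\log(m/k)$ when $k=o(m)$ [3]. Neither benefits from unequal magnitudes. Multistage estimators recover the support with the optimal dependence on the noise, up to unspecified constants [4], [5], and sharp constants are available when $k\log(m/k)=o(n)$ [6]. Bayesian message passing has a sharp threshold for vanishing squared error when the nonzero entries are i.i.d. with a known law [7].

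The second group concerns sequential recovery. Orthogonal Matching Pursuit succeeds with about $2k\log(m-k)$ measurements at high SNR [8]. Sufficient conditions for greedy methods that improve with the dynamic range appear in [9], [10]. Repeated $\ell_1$ minimization can also improve on a single step [11], [12].

MPL, proposed by Jin and Rao [1], combines the two principles. Their main theoretical result is a lower bound on the probability that two passes recover a signal with two magnitude levels. That bound subtracts a term at least as large as $2(m-k)e^{-n/2k}$. It is therefore vacuous for $n\le2k\log(m-k)$, which is the whole range below the Lasso threshold.

This paper makes three contributions. First, we prove a finite-sample success bound for arbitrary signals and any number of passes (Theorem 1). The measurements it requires can be fewer than those of Lasso by a factor arbitrarily close to $L$. Second, we prove a matching converse (Theorem 2). To our knowledge, the exact tradeoff between passes and measurements was not previously known for any $L\ge2$. Third, we show that MPL with pruning recovers the exact support in noise below the Basis Pursuit threshold, by an explicit factor, when the magnitudes are spread and the SNR is high enough (Theorem 3).

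Section II states the algorithms and results, Section III evaluates the threshold in examples, and Section IV concludes. The theorems are proved in the appendices.

*Notations.* Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. $\mathbf A_i$ is the $i$th column of $A$, and $P^\perp_{\mathcal V}$ projects onto the orthogonal complement of the columns of $A_{\mathcal V}$. Indices outside $\mathcal S$ are called *false*. By symmetry, we take $\mathcal S=\{1,\dots,k\}$ and $x_i=a_i$ on $\mathcal S$, with $0<a_1\le\dots\le a_k$.

## II. The Threshold of MultiPass Lasso

### A. Motivation and Definition of the Threshold

A Lasso pass with parameter $t$ leaves about $\min(a_i,t)$ of each undetected entry in its residual. If all entries of size at least $t'$ have been projected out, the residual power in units of $t^2$ is therefore about
$$\Phi(t',t)\triangleq\frac{\sigma^2}{t^2}+\sum_{i:\,a_i<t'}\min\Big(\frac{a_i^2}{t^2},1\Big).$$
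One expects such a pass to avoid false indices when $n>2\Phi\log m$. The last pass must also catch every remaining entry despite random fluctuations. This calls for a parameter below
$$a_*\triangleq\min_{i\le k}\frac{a_i}{1+\sqrt{\theta_i}},\qquad\theta_i\triangleq\frac{\log i}{\log m}.$$
Note that $a_1/2\le a_*\le a_1$. The factor $1+\sqrt\theta$ is familiar from variable selection with equal magnitudes [13].

Accordingly, for $0<b\le a_1$ define
$$K_L(b)\triangleq\inf\Big\{\max_{1\le l\le L}\Phi(t_{l-1},t_l):\ \infty=t_0>t_1\ge\dots\ge t_L>0,\ t_L\le b\Big\},$$
and put $K_L\triangleq K_L(a_*)$ and $K_L^\circ\triangleq K_L(a_1)$.

### B. The Algorithm and Its Tuning

The algorithm of [1] can be written as follows.

Step 1: Set $\mathcal S^{(0)}=\emptyset$ and $l=1$.

Step 2: With $P=P^\perp_{\mathcal S^{(l-1)}}$, compute
$$\mathbf X^{(l)}\in\arg\min_{\tilde{\mathbf x}}\ \frac1{2n}\|P(\mathbf Y-A\tilde{\mathbf x})\|^2+\lambda_l\|\tilde{\mathbf x}\|_1 .$$
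Set $\mathcal S^{(l)}=\mathcal S^{(l-1)}\cup\operatorname{supp}(\mathbf X^{(l)})$. The residual of the pass is $\mathbf r_l=P(\mathbf Y-A\mathbf X^{(l)})$.

Step 3: Either increase $l$ and repeat Step 2, or output the least squares estimate $\mathbf X_{\rm MPL}$ on $\mathcal S^{(l)}$.

A *schedule* is a deterministic finite sequence of positive parameters $\lambda_l$. A *self-tuned* pass with constant $\gamma$ instead minimizes $\|P(\mathbf Y-A\tilde{\mathbf x})\|+\gamma\|\tilde{\mathbf x}\|_1$, which is the square-root Lasso [14]. When $\mathbf r_l\ne\mathbf 0$, this is Step 2 with $\lambda_l=\gamma\|\mathbf r_l\|/n$. Self-tuned MPL stops when a pass selects nothing, since further passes would be identical.

### C. Observations on $K_L$

*1) Monotonicity:* $\Phi(t',t)$ is nondecreasing in $t'$ and nonincreasing in $t$. Also, $\Phi(t',ct)\le c^{-2}\Phi(t',t)$ for $c\le1$. Hence $K_L$ is nonincreasing in $L$, and
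$$k/L\le K_L^\circ\le K_L\le(a_1/a_*)^2K_L^\circ,\qquad K_1=k+\sigma^2/a_*^2.$$
The first inequality holds because some interval $[t_l,t_{l-1})$ contains at least $k/L$ magnitudes.

*2) Many passes:* Let $K_\infty^\circ\triangleq\max_i(\sigma^2+\sum_{j\le i}a_j^2)/a_i^2$. Then
$$K_\infty^\circ\le K_L^\circ\le K_\infty^\circ+k/L.$$
For the lower bound, consider the $l$ with $t_l\le a_i<t_{l-1}$. For the upper bound, take $t_l=a_{1+\lfloor(L-l)k/L\rfloor}$.

### D. Analysis of MPL

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\epsilon\in(0,1]$, $L\ge1$ and $\gamma\ge\sqrt{2\log m}$. Suppose that*
$$n\ge(1+\epsilon)\gamma^2K_L\quad\text{and}\quad n\ge Ck/\epsilon^3.$$
*Then, with probability at least*
$$1-(L+1)me^{-\gamma^2/2}-(1+\log k)e^{-\epsilon^2\gamma^2/512}-2e^{-c\epsilon^3n},$$
*self-tuned MPL stops after at most $L$ nonempty passes with $\operatorname{supp}(\mathbf X_{\rm MPL})=\mathcal S$. The same bound holds for a suitable schedule of length $L$.*

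In asymptotic statements, $m\to\infty$, and $n,k,\mathbf x,\sigma,L$ may depend on $m$.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $L=o(\sqrt{\log m})$ and*
$$n\le(1-\epsilon)\,2K_L\log m.$$
*Let $\mathcal D$ be a set of at most $m^{o(1)}$ schedules of length at most $L$, which may depend on $\mathbf x$ and $\sigma$. With probability tending to one, no schedule in $\mathcal D$ gives $\operatorname{supp}(\mathbf X_{\rm MPL})=\mathcal S$. If $\sigma^2=o(K_La_1^2)$, it suffices that $\log|\mathcal D|\le m^{o(1)}$.*

*Remark 1.* Take $\gamma^2=2\log(m\log m)$ and $L=o(\log m)$. Since $K_L\ge k/L$, Theorem 1 gives success with probability tending to one whenever $n\ge(1+\epsilon)2K_L\log m$. Thus **$2K_L\log m$ is the sharp threshold of $L$-pass MPL** for $L=o(\sqrt{\log m})$. The tuning that attains it depends only on $m$.

*Remark 2.* Theorem 2 lets the schedule be chosen from $\mathcal D$ after the data are seen. At high SNR, it therefore covers every data-dependent rule whose parameters are stored with $m^{o(1)}$ bits. This includes finite-precision versions of the rules in [1].

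### E. MultiPass Lasso with Pruning

The factor $\log m$ is the cost of never selecting a false index. The following variant admits a few false indices and removes them by iterative hard thresholding, in the manner of [6]. Its parameters are $L$, $\Lambda$ and $\eta$.

Step 1: Run $L$ self-tuned passes with $\gamma=(1+\eta)\sqrt{2\Lambda}$. Set $\mathbf X=\mathbf X_{\rm MPL}$ and $\vartheta=(1+\eta)\|\mathbf Y-A\mathbf X\|\sqrt{2\log m}/n$.

Step 2: Repeat $\mathbf X\leftarrow H_\vartheta(\mathbf X+A^\intercal(\mathbf Y-A\mathbf X)/n)$ a total of $\lceil\log_2n\rceil$ times. Here $H_\vartheta$ sets entries of magnitude at most $\vartheta$ to zero.

**Theorem 3.** *Fix $L\ge1$ and $\eta\in(0,1/8]$. Let $k\to\infty$ and $\Lambda\to\infty$, with $\log(m/n)\le\Lambda\le\log m$. If*
$$n\ge2(1+\eta)^6\max\Big\{K_L^\circ\Lambda,\ \frac{\sigma^2}{a_*^2}\log m\Big\},$$
*then $\mathsf P(\operatorname{supp}(\mathbf X)=\mathcal S)\to1$.*

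When $k=o(m)$, one may take $\Lambda=\log(m/k)$. The first term is then, up to the factor $(1+\eta)^6$, the Basis Pursuit threshold multiplied by $K_L^\circ/k$. When $n=o(m)$, the choice $\Lambda=\log(m/n)$ needs no knowledge of the signal.

## III. Examples and Comparisons

### A. Two Magnitude Levels

In the setting of [1], $k_h$ entries equal $x_{\rm high}$ and $k_l$ entries equal $x_{\rm low}<x_{\rm high}$. It is optimal to take $t_2=a_*$ and $t_1\in\{x_{\rm high},x_{\rm low}\}$, so
$$K_2=\min\Big\{\max\Big(k_h+\frac{k_lx_{\rm low}^2+\sigma^2}{x_{\rm high}^2},\,k_l+\frac{\sigma^2}{a_*^2}\Big),\ \max\Big(k+\frac{\sigma^2}{x_{\rm low}^2},\,\frac{\sigma^2}{a_*^2}\Big)\Big\}.$$
At high SNR, with $\alpha=x_{\rm high}/x_{\rm low}$, the threshold is $2\max(k_h+k_l/\alpha^2,\,k_l)\log m$. For $k_h=k_l$ and large $\alpha$, this is about half the Lasso threshold.

### B. Gaussian Nonzero Entries

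The experiments in [1] draw the nonzero entries from $\mathcal N(0,1)$. Let $Z$ have this law, let $k\to\infty$, and let $\sigma^2=o(ka_1^2)$. Then
$$K_2/k\to\min_t\max\{\mathsf E\min(Z^2/t^2,1),\ \mathsf P(|Z|<t)\},\qquad K^\circ_\infty/k\to\sup_t\,t^{-2}\,\mathsf E[Z^2;|Z|<t].$$
Numerically, these limits are about $0.59$ and $0.21$. A second pass thus saves about 41% of the measurements, and many passes save about 79%.

### C. The Best Profile at a Given SNR

**Proposition 1.** *Let $\mathsf{snr}=\|\mathbf x\|^2/\sigma^2$ and $C_L\triangleq\frac L2\big(1-(1+\mathsf{snr})^{-1/L}\big)$. Then $K_L^\circ\ge k/(2C_L)$. If $L$ divides $k$, some signal with this SNR gives equality.*

*Proof:* Take admissible $t_l$, and let $K=\max_l\Phi(t_{l-1},t_l)$. Put $V_l=\sigma^2+\sum_{a_i<t_l}a_i^2$, and let $q_l$ count the magnitudes in $[t_l,t_{l-1})$. Then $q_l+V_l/t_l^2\le K$, so
$$V_{l-1}\ge V_l+q_lt_l^2\ge V_l/(1-q_l/K).$$
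Multiplying over $l$ and using the AM–GM inequality gives $(1+\mathsf{snr})^{-1}\le(1-k/(LK))^L$, which is the bound. For equality, set $K=k/(2C_L)$ and $V_l=\sigma^2(1+\mathsf{snr})^{1-l/L}$, and give $k/L$ entries the magnitude $t_l=\sqrt{V_{l-1}/K}$ for each $l$. ∎

If $k=m^{o(1)}$, then $K_L\sim K_L^\circ$. The best rate $k\log m/n$ of $L$-pass MPL over all profiles is then $C_L$. For Lasso, $C_1<1/2$ at every SNR. As $L$ grows, $C_L$ tends to the Gaussian channel capacity $\frac12\log(1+\mathsf{snr})$, which by Fano's inequality no decoder can exceed for a uniformly random support. Geometric power allocation is classical in successive decoding and was used for sparse recovery in [9], [15].

## IV. Conclusion

The quantity $K_L$ measures exactly what $L$ passes of Lasso gain from the dynamic range of a signal. The converse concerns MPL itself, and we do not claim that Theorem 3 is optimal among efficient algorithms. Extending the converse to more passes and to all real-valued data-dependent tunings remains open.

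## Appendix A: Analysis of a Single Pass

We use two standard facts. A standard normal $Z$ satisfies $\mathsf P(|Z|\ge t)\le e^{-t^2/2}$. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [16].

A pass that starts from the set $\mathcal V$ is equivalent to fitting $\mathbf Y$ by $A\mathbf w$ with no penalty on $\mathbf w_{\mathcal V}$. Its residual is $\mathbf r=\mathbf Y-A\mathbf w$. The optimality (KKT) conditions are:

- $\mathbf A_i^\intercal\mathbf r=0$ for $i\in\mathcal V$;
- $|\mathbf A_i^\intercal\mathbf r|\le n\lambda$ for $i\notin\mathcal V$, with $\mathbf A_i^\intercal\mathbf r=n\lambda\operatorname{sgn}(w_i)$ if $w_i\ne0$.

By duality, an index for which the inequality is strict vanishes in every solution. All this also holds for self-tuned passes with $\mathbf r\neq\mathbf 0$.

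A pass is *restricted to $\mathcal T$* if it may use only the columns in $\mathcal T$. As in [2], [8], we study the *oracle run*, in which every pass is restricted to $\mathcal S$. It is independent of the false columns. Since $[A_{\mathcal S},\mathbf N]$ has full column rank almost surely, its solutions are unique and its residuals are nonzero.

For $\mathcal T\supseteq\mathcal S$, let $B=[A_{\mathcal T},\mathbf N/\sigma]/\sqrt n$. Call $\mathcal T$ *$\delta$-isometric* if $\|B^\intercal B-I\|\le\delta\le1/4$.

**Lemma 1.** *Let $\mathcal T$ be $\delta$-isometric. Consider a pass restricted to $\mathcal T$ that starts from $\mathcal V\subseteq\mathcal T$ and has parameter $\lambda$. Put $z_i=\min(x_i,\lambda)$ on $\mathcal T\setminus\mathcal V$ and $z_i=0$ on $\mathcal V$. Define*
$$\tau^2=\sigma^2+\|\mathbf z\|^2,\qquad\psi=\tau^2/\lambda^2,\qquad\mathbf h=(\mathbf x-\mathbf w)_{\mathcal T}.$$

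*(a) We have $\mathbf r=\sqrt nB(\mathbf h,\sigma)$, $\|\mathbf h-\mathbf z\|\le2\delta\tau$ and $\|\mathbf r\|=(1+O(\delta))\sqrt n\,\tau$.*

*(b) There is a vector $\mathbf e$ with $\|\mathbf e\|\le2\delta\tau$ such that $i\in\mathcal T\setminus\mathcal V$ is selected if and only if $|x_i+e_i|>\lambda$. For any $\eta>0$, at most $4\delta^2\psi/\eta^2$ indices have $|e_i|\ge\eta\lambda$.*

*Part (a) remains true, with the same $\mathbf z$, if an index $i\notin\mathcal V$ with $x_i\le\lambda$ is barred from the pass.*

*Proof:* Write $A_{\mathcal T}^\intercal\mathbf r/n=\mathbf h+\mathbf e$, so that $\|\mathbf e\|\le\delta\|(\mathbf h,\sigma)\|$. Let $F$ act as the identity on $\mathcal V$, as zero on a barred index, and as soft thresholding at $\lambda$ elsewhere. The KKT conditions say that
$$\mathbf w=F(\mathbf w+A_{\mathcal T}^\intercal\mathbf r/n)=F(\mathbf x+\mathbf e).$$
Also $\mathbf z=\mathbf x-F(\mathbf x)$. Since $F$ is 1-Lipschitz, $\|\mathbf h-\mathbf z\|\le\|\mathbf e\|\le\delta(\tau+\|\mathbf e\|)$. All the claims follow. ∎

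For $i\in\mathcal S$, define
$$\mathbf N_i=\mathbf N+a_i\mathbf A_i,\qquad\sigma_i^2=\sigma^2+a_i^2,\qquad\mathbf g_i=(\sigma\mathbf A_i-a_i\mathbf N/\sigma)/\sigma_i.$$
The vector $\mathbf g_i$ is standard Gaussian and independent of $(A_{\mathcal S\setminus\{i\}},\mathbf N_i)$. It is therefore independent of the entire run restricted to $\mathcal S\setminus\{i\}$.

**Lemma 2.** *In the setting of Lemma 1(a), if $i\in\mathcal S$ and $w_i=0$, then*
$$\mathbf A_i^\intercal\mathbf r=na_i\big(1+O(\delta\tau/\sigma)\big)+(\sigma/\sigma_i)\,\mathbf g_i^\intercal\mathbf r.$$

*Proof:* We have $\mathbf A_i=a_i\mathbf N_i/\sigma_i^2+(\sigma/\sigma_i)\mathbf g_i$. Since $h_i=a_i$, isometry gives $\mathbf N_i^\intercal\mathbf r/n=\sigma_i^2+O(\delta\sigma_i\tau)$. ∎

## Appendix B: Proof of Theorem 1

We write $\tau_l,\psi_l$ for the quantities of Lemma 1 in pass $l$. Let $c_0>0$ be a sufficiently small universal constant.

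**Lemma 3.** *Let $\eta\in(0,1/8]$, $b\le a_1$ and $\kappa\triangleq n/\gamma^2\ge(1+\eta)^4K_L(b)$. Suppose Lemma 1 applies to each of the first $L$ self-tuned passes with $\delta\le c_0\eta^{3/2}$. Then*
$$\gamma\|\mathbf r_l\|\le n\lambda_l\ \ (l\le L),\qquad\lambda_L\le\frac b{1+\eta},\qquad\tau_L\le\frac{2\sigma}{\sqrt\eta}.\tag{1}$$
*The same holds for a suitable schedule.*

*Proof:* Fix admissible $t_l$ with $\Phi(t_{l-1},t_l)\le\kappa/(1+\eta)^3$. Let $E_l$ count the indices $i\notin\mathcal S^{(l)}$ with $a_i\ge t_l$. We show by induction that $E_l\le\eta\kappa/8$, starting from $E_0=0$.

If $\lambda_l\ge t_l/(1+\eta)$, then
$$\psi_l\le\Phi(t_{l-1},\lambda_l)+E_{l-1}\le\frac\kappa{1+\eta}+\frac{\eta\kappa}8\le\Big(1-\frac{3\eta}4\Big)\kappa.\tag{2}$$
By Lemma 1(a), a self-tuned pass has $\psi_l=(1+O(\delta))\kappa$. Hence $\lambda_l<t_l/(1+\eta)$. Each index counted by $E_l$ then has $|e_i|\ge\eta\lambda_l$, so $E_l\le4\delta^2\psi_l/\eta^2\le\eta\kappa/8$.

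Since $t_L\le a_1$,
$$\psi_L-\frac{\sigma^2}{\lambda_L^2}\le|\mathcal S\setminus\mathcal S^{(L-1)}|\le\Phi(t_{L-1},t_L)+E_{L-1}\le\Big(1-\frac{3\eta}4\Big)\kappa.\tag{3}$$
Thus $\sigma^2/\lambda_L^2\ge\eta\kappa/2$, and $\tau_L^2\le2\kappa\lambda_L^2\le4\sigma^2/\eta$. This proves (1).

For the schedule, take $\lambda_l=t_l/(1+\eta)$ for $l<L$, and
$$\lambda_L=\min\big\{t_L/(1+\eta),\ \sigma\sqrt{2/(\eta\kappa)}\big\}.$$
The same induction, with (2) and (3), gives $\psi_l\le(1-\eta/4)\kappa$ for all $l$. Again $\sigma^2/\lambda_L^2\ge\eta\kappa/2$. Lemma 1(a) now gives (1). ∎

*Proof of Theorem 1:* Take $\eta=\epsilon/8$, $b=a_*$ and $\delta=c_0\eta^{3/2}$. For large $C$, the set $\mathcal S$ is $\delta$-isometric except with probability $2e^{-c\epsilon^3n}$. On that event the oracle run satisfies (1).

We first rule out missed entries. Let $\mathbf r^{[i]}$ be the $L$th residual of the run restricted to $\mathcal S\setminus\{i\}$. Then $Z_i=\mathbf g_i^\intercal\mathbf r^{[i]}/\|\mathbf r^{[i]}\|$ is standard normal. If the oracle run misses $i$ in all $L$ passes, the two runs coincide and $\mathbf A_i^\intercal\mathbf r^{[i]}\le n\lambda_L$. Since $\delta\tau_L/\sigma\le2c_0\eta$, Lemma 2 and (1) give
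$$|Z_i|\ge\gamma\Big((1-O(c_0\eta))\frac{a_i}{\lambda_L}-1\Big)\ge\gamma\Big(\Big(1+\frac\eta2\Big)\frac{a_i}{a_*}-1\Big)\ge\sqrt{2\log i}+\frac{\eta\gamma}2.$$
The probability that this occurs for some $i$ is at most
$$\sum_{i\le k}i^{-1}e^{-\eta^2\gamma^2/8}\le(1+\log k)e^{-\epsilon^2\gamma^2/512}.$$

We next rule out false indices. The oracle residuals are independent of the false columns. Except with probability $(L+1)me^{-\gamma^2/2}$, every false $j$ therefore has $|\mathbf A_j^\intercal\mathbf r_l|<\gamma\|\mathbf r_l\|\le n\lambda_l$ in all $L$ passes, and also in pass $L+1$ of the self-tuned run. By induction and the KKT conditions, the actual run equals the oracle run. It reaches $\mathcal S$ within $L$ passes and then stops. The least squares coefficients on $\mathcal S$ are nonzero almost surely. ∎

## Appendix C: Proof of Theorem 2

Put $u=\sqrt{2\log m}$, $\kappa=n/u^2\le(1-\epsilon)K_L$ and $\eta=\epsilon/16$. All estimates below are uniform over schedules, and constants may depend on $\epsilon$. We write the proof for schedules of length $L$. It applies equally to length $L'<L$, because $K_{L'}\ge K_L$.

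*1) Reduction to the oracle run.* Since $\sigma>0$, all least squares coefficients on all sets of columns are nonzero almost surely. Success therefore forces $\mathcal S^{(L)}=\mathcal S$, and the run then equals the oracle run.

For fixed $\zeta\in(0,1/2)$ and large $m$, each oracle residual satisfies
$$\mathsf P\Big(\max_{j\notin\mathcal S}|\mathbf A_j^\intercal\mathbf r_l|\le(1-\zeta)u\|\mathbf r_l\|\Big)\le\exp\Big(-\frac m2\mathsf P(|Z|>(1-\zeta)u)\Big)\le e^{-m^\zeta}.$$
Take a union bound over $\mathcal D$ and $l$, and let $\zeta\to0$ slowly. By the KKT conditions, with probability tending to one every successful schedule satisfies
$$n\lambda_l\ge(1-\zeta)u\|\mathbf r_l\|\quad\text{for all }l.\tag{4}$$

Choose $\omega\to\infty$ with $\omega^2L^2=o(\log m)$. With probability tending to one, $\|A_{\mathcal S}\|^2\le\omega n/2$. Every index selected in pass $l$ has $|\mathbf A_i^\intercal\mathbf r_l|=n\lambda_l\ge u\|\mathbf r_l\|/2$. Each pass thus selects at most $4\|A_{\mathcal S}\|^2/u^2$ indices, and success requires $k\le\omega Ln/\log m$.

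We may assume this inequality. Then $\mathcal S$ is $\delta$-isometric with probability tending to one, where $\delta=\omega\sqrt{L/\log m}$. Note that $L\delta^2\to0$.

Fix a schedule. Let $\mathcal G$ be the event that $\mathcal S$ is $\delta$-isometric and that the oracle run selects all of $\mathcal S$ and satisfies (4). It suffices to prove that $\mathsf P(\mathcal G)\le m^{-c(\epsilon)}$ for some $c(\epsilon)>0$, and that $\mathcal G$ is empty in the high-SNR case.

*2) Consequences of $\mathcal G$.* By (4) and Lemma 1(a), $\psi_l\le(1+o(1))\kappa$. Call $i$ *premature* if it is selected in a pass $l$ with $a_i\le(1-\eta)\lambda_l$. By Lemma 1(b), there are $O(L\delta^2\kappa)=o(\kappa)$ premature indices.

Set $t_0=\infty$ and $t_l=(1-\eta)\min_{l'\le l}\lambda_{l'}$. Every $i\in\mathcal S^{(l)}$ with $a_i<t_l$ is premature. If $t_l=(1-\eta)\lambda_l$, it follows that
$$\Phi(t_{l-1},t_l)\le(1-\eta)^{-2}(\psi_l+o(\kappa))\le(1+3\eta)\kappa<K_L.\tag{5}$$
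Otherwise $t_l=t_{l-1}$, so $\Phi(t_{l-1},t_l)\le\Phi(t_{l-2},t_{l-1})$. The bound $(1+3\eta)\kappa$ therefore holds for every $l$. The definition of $K_L$ now forces $t_L>a_*$ and
$$\Phi(t_{L-1},a_*)=\sigma^2/a_*^2+|\{i:a_i<t_{L-1}\}|\ge K_L.\tag{6}$$

We bound the left side of (6) in two ways. By scaling, it is at most $(t_L/a_*)^2(1+3\eta)\kappa$. Since all indices with $a_i<t_L$ are premature, it is also at most $\sigma^2/a_*^2+(1+3\eta)\kappa+o(\kappa)$. Consequently,
$$\min_l\lambda_l\ge(1+\epsilon/4)a_*,\qquad\sigma^2\ge(\epsilon/2)K_La_*^2,\qquad a_*\tau_l/\sigma=O(\lambda_l).\tag{7}$$
The last estimate uses $\tau_l^2=\psi_l\lambda_l^2$. The middle one is impossible if $\sigma^2=o(K_La_1^2)$, which settles the high-SNR case. From now on, assume that $\mathcal G$ is nonempty.

*3) The case $(1+\eta)a_1\le\min_l\lambda_l$.* On $\mathcal G$, index 1 is selected in some pass $l$. The run restricted to $\mathcal S\setminus\{1\}$ agrees with the oracle run before that pass. Its $l$th residual $\mathbf r'$ must satisfy $|\mathbf A_1^\intercal\mathbf r'|>n\lambda_l$, since otherwise the runs would also agree in pass $l$.

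Lemma 1 with index 1 barred gives $\|\mathbf r'\|\le(1+o(1))n\lambda_l/u$. Lemma 2 and (7) give
$$|\mathbf g_1^\intercal\mathbf r'|\ge n(\lambda_l-a_1)-o(n\lambda_l).$$
Hence the standard normal variable $\mathbf g_1^\intercal\mathbf r'/\|\mathbf r'\|$ exceeds $\eta u/2$ in magnitude. A union bound over $l$ gives $\mathsf P(\mathcal G)\le Lm^{-\eta^2/4}$.

*4) The remaining case: adding a column.* Now (7) gives $a_1\ge(1+\epsilon/8)a_*$. Let $j$ attain the minimum defining $a_*$. Then $\sqrt{\theta_j}\ge\epsilon/8$, so $j\ge m^{\epsilon^2/64}$. The values $a_1,\dots,a_j$ lie in $[a_*,2a_*]$. Some $p\ge j/\lceil\log m\rceil$ of them, say $b_1\le\dots\le b_p$, therefore lie in an interval of length $a_*/\log m$.

We adapt the ghost-sample argument of learning theory. Put $b_0=b_1$. By (7), $b_0^2/\sigma^2=O(L/k)\to0$. Realize the noise as
$$\mathbf N=b_0\mathbf A_0+\mathbf N',$$
where $\mathbf A_0$ is a new standard Gaussian column and $\mathbf N'\sim\mathcal N(\mathbf 0,(\sigma^2-b_0^2)I)$ is independent of it. Let $\pi$ be the probability that the run on the columns $\mathcal S\cup\{0\}$ selects exactly $\mathcal S$. We will bound $\pi$ from both sides.

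Given $(A_{\mathcal S},\mathbf N)$, we have $\mathbf A_0=b_0\mathbf N/\sigma^2+\mathbf g$ with $\mathbf g\sim\mathcal N(\mathbf 0,(1-b_0^2/\sigma^2)I)$. On $\mathcal G$, define
$$\mathcal R=\mathcal S\setminus\mathcal S^{(L-1)},\qquad\rho^2=\sigma^2+|\mathcal R|a_*^2,\qquad\mathbf v=\frac{a_j-a_*}{\rho^2}\Big(\mathbf N+a_*\sum_{i\in\mathcal R}\mathbf A_i\Big).$$
By (6) and the bound on premature indices, $\rho^2\ge(1-o(1))K_La_*^2$. Since $a_j-a_*=\sqrt{\theta_j}\,a_*$,
$$\|\mathbf v\|^2\le(1-\epsilon+o(1))\,2\log j.$$

In every pass, $z_i\ge a_*$ for $i\in\mathcal R$. Isometry, Lemma 1(a) and (7) therefore give
$$\mathbf v^\intercal\mathbf r_l\ge n(a_j-a_*)-o(n\lambda_l),\qquad b_0\mathbf N^\intercal\mathbf r_l/\sigma^2=nb_0+o(n\lambda_l).$$
The Cauchy–Schwarz inequality and (4) give $\mathbf v^\intercal\mathbf r_l\le(\sqrt{1-\epsilon}+o(1))n\lambda_l$.

Let $\mathcal C=\{\mathbf y:|\mathbf y^\intercal\mathbf r_l|\le\sqrt u\,\|\mathbf r_l\|\text{ for all }l\}$. Recall that $0<b_0\le a_j$. If $\mathbf g\in\mathcal C-\mathbf v$, then for every $l$,
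$$-(\sqrt{1-\epsilon}+o(1))n\lambda_l\le\mathbf A_0^\intercal\mathbf r_l\le na_*+o(n\lambda_l).$$
By (7), $|\mathbf A_0^\intercal\mathbf r_l|<n\lambda_l$ in every pass, so adding column 0 leaves the run unchanged.

The set $\mathcal C$ is symmetric, and $\mathsf P(\mathbf g\in\mathcal C)\ge1-Le^{-u/2}\ge1/2$. Averaging the shifted Gaussian density at $\mathbf y$ and $-\mathbf y$ gives
$$\mathsf P(\mathbf g\in\mathcal C-\mathbf v)\ge\tfrac12\exp\Big(-\frac{\|\mathbf v\|^2}{2(1-b_0^2/\sigma^2)}\Big).$$
Therefore
$$\pi\ge\mathsf P(\mathcal G)\,j^{-1+\epsilon-o(1)}.\tag{8}$$

*5) The upper bound on $\pi$.* Relabel the columns that carry $b_0,\dots,b_p$ as $0,\dots,p$. For $0\le q\le p$, let $Q_q$ be the joint law of the $k+1$ columns and $\mathbf Y$ when these coefficients are rearranged as
$$(b_1,\dots,b_q,b_0,b_{q+1},\dots,b_p).$$
Let $\mathcal E_q$ be the event that the run selects every column except $q$. The algorithm commutes with permutations of the columns, so $Q_q(\mathcal E_q)=\pi$. The events $\mathcal E_q$ are disjoint, so $Q_0(\mathcal E_q)\le1/p$ for some $q$.

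The coefficient vectors of $Q_q$ and $Q_0$ differ by a vector $\Delta$ with
$$\|\Delta\|\le\|\Delta\|_1\le2(b_p-b_1)\le2a_*/\log m.$$
By (7), $n\|\Delta\|^2/(\sigma^2-b_0^2)=O(1/\log m)$. With $\beta=2/\epsilon$, Gaussian integration gives
$$\mathsf E_{Q_0}\Big(\frac{dQ_q}{dQ_0}\Big)^\beta=\Big(1-\frac{\beta(\beta-1)\|\Delta\|^2}{\sigma^2-b_0^2}\Big)^{-n/2}\to1.$$
Hölder's inequality now gives $\pi\le2p^{-1+\epsilon/2}$. Together with (8),
$$\mathsf P(\mathcal G)\le j^{-\epsilon/2+o(1)}\le m^{-\epsilon^3/200}.$$
A union bound over $\mathcal D$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $f=\lceil n/\Lambda^{3/2}\rceil$. Since $n/\Lambda\ge k/L\to\infty$, we have $k=o(f\Lambda)$ and $f\Lambda=o(n)$. For $q\ge f$, there are at most $\exp((1+o(1))q\Lambda)$ index sets of size at most $q$. The singular value bound and a union bound show that the following hold with probability tending to one.

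(i) Every $\mathcal T\supseteq\mathcal S$ with at most $(L+1)f$ false indices is $\delta$-isometric, where $\delta=O(\sqrt{f\Lambda/n})\to0$.

(ii) For every set $\mathcal W$ of $f$ false indices and every $\mathbf y\in\operatorname{span}(A_{\mathcal S},\mathbf N)$,
$$\|A_{\mathcal W}^\intercal\mathbf y\|\le(1+o(1))\sqrt{2f\Lambda}\,\|\mathbf y\|.$$

For (ii), condition on the span, on which $A_{\mathcal W}^\intercal$ acts as an $f\times(k+1)$ Gaussian matrix.

*1) Each pass adds fewer than $f$ false indices.* Suppose the starting set $\mathcal V$ has at most $(L-1)f$ false indices. Restrict the pass to $\mathcal S\cup\mathcal V\cup\mathcal F$, where $|\mathcal F|\le f$. We claim that fewer than $f$ false indices in $\{1,\dots,m\}$ satisfy $|\mathbf A_j^\intercal\mathbf r|\ge\gamma\|\mathbf r\|$.

Suppose instead that $\mathcal W$ consists of $f$ such indices. It is disjoint from $\mathcal V$. Let $\mathbf w'$ be the part of $\mathbf w$ on false indices, and put $\mathbf y=\mathbf r+A\mathbf w'\in\operatorname{span}(A_{\mathcal S},\mathbf N)$. Lemma 1(a) gives $\|\mathbf w'\|\le2\delta\tau$, so $\|\mathbf y\|=(1+o(1))\|\mathbf r\|$. By (i),
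$$\|A_{\mathcal W}^\intercal\mathbf y-A_{\mathcal W}^\intercal\mathbf r-n\mathbf w'_{\mathcal W}\|\le2n\delta^2\tau=o(\sqrt{f\Lambda}\,\|\mathbf r\|).$$
On $\mathcal W$, each $w'_j$ is zero or has the sign of $\mathbf A_j^\intercal\mathbf r$. Hence $\|A_{\mathcal W}^\intercal\mathbf y\|\ge(1+\eta-o(1))\sqrt{2f\Lambda}\,\|\mathbf y\|$. This contradicts (ii) and proves the claim.

Now choose $\mathcal F$ to minimize the restricted optimal value. By the claim, the solution uses fewer than $f$ new false indices. If any other index violated the KKT conditions, adjoining it to those indices would lower the optimal value. So the solution solves the unrestricted pass. By the claim and duality, every other solution also uses fewer than $f$ new false indices.

*2) The MPL estimate is accurate.* Lemma 3 now applies with $b=a_1$. It gives $\lambda_L\le a_1/(1+\eta)$ and $\tau_L=O(\sigma)$. By Lemma 1(b), each missed index has $a_i\le(1+1/\eta)|e_i|$, so $\|\mathbf x_{\mathcal S\setminus\mathcal S^{(L)}}\|=O(\delta\sigma)$.

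Put $\mathbf h=\mathbf x-\mathbf X_{\rm MPL}$. The normal equations and (i) give $\|\mathbf h_{\mathcal S^{(L)}}\|\le\delta(\|\mathbf h\|+\sigma)$. Hence $\|\mathbf h\|=O(\delta\sigma)$. It follows that $\vartheta=(1+\eta+o(1))\nu$, where
$$\nu\triangleq\sigma\sqrt{2\log m/n}\le a_*/(1+3\eta).$$

*3) The oracle estimate is a fixed point with a margin.* Let $\mathbf x^\circ$ be the least squares estimate on $\mathcal S$. As above, $\|\mathbf x^\circ-\mathbf x\|=O(\delta\sigma)$. Put $\mathbf v^\circ=\mathbf x^\circ+A^\intercal(\mathbf Y-A\mathbf x^\circ)/n$, which equals $\mathbf x^\circ$ on $\mathcal S$.

The residual $P_{\mathcal S}^\perp\mathbf N$ is independent of the false columns. So $\max_{j\notin\mathcal S}|v_j^\circ|\le(1+o(1))\nu$ with probability tending to one.

Given $A_{\mathcal S}$ with $\|A_{\mathcal S}^\intercal A_{\mathcal S}/n-I\|\le\delta$, the error $x_i^\circ-a_i$ is centered Gaussian with variance at most $\sigma^2/((1-\delta)n)$. Except with probability $m^{-\eta^2}\sum_{i\le k}1/i\to0$, every $i\in\mathcal S$ therefore satisfies
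$$x_i^\circ\ge a_i-(1+o(1))\nu(\sqrt{\theta_i}+\eta)\ge(1+2\eta-o(1))\nu.$$
In summary,
$$v_i^\circ\ge(1+\eta/2)\vartheta\ \ (i\in\mathcal S),\qquad|v_j^\circ|\le(1-\eta/2)\vartheta\ \ (j\notin\mathcal S).\tag{9}$$

*4) Thresholding contracts.* Suppose $\mathbf X$ has at most $Lf$ false indices and $\Delta=\mathbf X-\mathbf x^\circ$ has norm $O(\delta\sigma)$, as holds initially. The next iterate is $H_\vartheta(\mathbf v^\circ+\mathbf d)$, where $\mathbf d=(I-A^\intercal A/n)\Delta$. By (i),
$$\|\mathbf d_{\mathcal S\cup\mathcal W}\|\le\delta\|\Delta\|\quad\text{whenever }|\mathcal W|\le f.$$

By (9), an index is wrongly kept or wrongly removed only if $|d_i|\ge\eta\vartheta/2$. Since $\Lambda\le\log m$, we have $\delta^2\|\Delta\|^2=o(f\vartheta^2)$. So fewer than $f$ false indices are kept. On these indices and on $\mathcal S$, the new error is at most $(1+2/\eta)|d_i|$ in each coordinate, and it is zero elsewhere. Its norm is thus at most $(1+2/\eta)\delta\|\Delta\|\le\|\Delta\|/2$.

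After $\lceil\log_2n\rceil$ iterations, $\|\mathbf X-\mathbf x^\circ\|\le\sigma/n<\vartheta$. Every nonzero entry of $\mathbf X$ and of $\mathbf x^\circ$ exceeds $\vartheta$ in magnitude, so their supports agree. ∎
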